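\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\rr}{r_{\star}}
\newcommand{\Xs}{X_{\star}}
\newcommand{\asharp}{\alpha_{\mathrm{sharp}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nF}[1]{\lVert #1\rVert_{\mathrm{F}}}
\newcommand{\nop}[1]{\lVert #1\rVert_{\mathrm{op}}}
\newcommand{\nnuc}[1]{\lVert #1\rVert_{\mathrm{nuc}}}
\newcommand{\nHS}[1]{\lVert #1\rVert_{\mathrm{HS}}}
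\newcommand{\cI}{\mathsf{I}}
\newcommand{\cF}{\mathsf{F}}
\newcommand{\ee}{\mathsf{e}}
\DeclareMathOperator{\RIP}{RIP}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\head}{head}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator*{\Argmin}{Arg\,min}

\begin{document}
\title{Rank-Two Restricted Isometry Forces the\\ Gaussian Phase Transition for the Matrix LASSO}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many measurements the matrix LASSO needs to recover a typical low-rank matrix from a \emph{deterministic} sensing operator. The rank $\rr$ is proportional to the dimension, and the singular vectors are uniformly distributed. If the operator has orthogonal rows of equal norm and its rank-two RIP constant tends to zero, at any rate, then the threshold is exactly that of Gaussian measurements. Above it, global minimizers recover the ground truth at every search rank $r\ge\rr$, up to the noise level and a vanishing relative error. If RIP also holds at an arbitrarily small multiple of $\rr$, with any constant below one, then the Frobenius error is $\lesssim\sqrt{\rr}\lambda$ and noiseless recovery is exact. Below the threshold, the convex estimator fails for every $\lambda$. The rank-two hypothesis can be weakened to a spectral condition that is computable in polynomial time and holds for explicit Pauli designs. We prove that this condition is necessary and sufficient for all polynomial first-order methods to behave as they do under a uniformly random operator.
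\end{abstract}

\section{Introduction}

In matrix sensing, a matrix $\Xs\in\R^{d_1\times d_2}$ of rank $\rr$ is to be reconstructed from
\[
b=\A(\Xs)+\xi\in\R^m,
\]
where $\A$ is linear and $\xi$ is noise. Minimizing the factored objective
\begin{equation}
f_\lambda(L,R)=\|\A(LR^T)-b\|_2^2+\lambda(\nF L^2+\nF R^2)\label{eq:loss}
\end{equation}
globally over factors with $r$ columns amounts to solving the rank-restricted matrix LASSO
\begin{equation}
X_{\lambda,r}\in\Argmin_{\rank(X)\le r}\Bigl\{\tfrac12\|\A(X)-b\|_2^2+\lambda\nnuc X\Bigr\}.\label{eq:lasso}
\end{equation}
Guarantees for a fixed operator are usually stated through the following property.

\begin{defn}[Restricted isometry]
We say that $\A\in\RIP(\delta,k)$ if $\bigl|\|\A(E)\|_2^2-\nF E^2\bigr|\le\delta\nF E^2$ whenever $\rank(E)\le k$. The least such $\delta$ is denoted $\delta_k(\A)$.
\end{defn}

Zhang~\cite{Zhang} recently found the sharp RIP condition under which every global minimizer of \eqref{eq:lasso} has error $\lesssim\sqrt{\rr}\lambda$. With $t=k/\rr$, it reads $\delta_k<t/(4-t)$ for $t<4/3$ and $\delta_k<\sqrt{(t-1)/t}$ for $t\ge4/3$. It applies down to the order $k=2$, where it becomes $\delta_2<1/(2\rr-1)$. The counterexamples that prove sharpness have a one-dimensional kernel, which is aimed at a particular ground truth. They leave a basic question open:
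\begin{quote}
\emph{Once the operator is fixed, what are the limits of recovery for the ground truths that it was not designed to miss?}
\end{quote}

We give an exact answer in the proportional regime. Write $d=d_1\le d_2$ and $N=d_1d_2$, and let $d\to\infty$ with
\begin{equation}
\frac{d_1}{d_2}\to\beta\in(0,1],\qquad \frac{\rr}{d_1}\to\rho\in(0,1),\qquad \frac mN\to\alpha\in(0,1),\qquad \A\A^*=\frac Nm I_m.\label{eq:setting}
\end{equation}
The last condition says that the rows are orthogonal and of equal norm. Whitening brings any operator of full row rank to this form without changing its kernel. The operator is deterministic. The ground truth is
\begin{equation}
\Xs=U\Sigma V^T,\label{eq:truth}
\end{equation}
where $U,V$ are independent and uniformly distributed with $\rr$ orthonormal columns, and $\Sigma$ is any positive diagonal matrix.

Let $\nu$ be the limiting singular-value distribution of a $(d_1-\rr)\times(d_2-\rr)$ matrix with independent $\mathcal N(0,1/d_2)$ entries. Set $\tau=1-(1-\rho)(1-\beta\rho)$ and
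\begin{equation}
\asharp(\rho,\beta)=\min_{u\ge0}\Bigl\{\tau+\rho u^2+(1-\rho)\int(y-u)_+^2\,\nu(dy)\Bigr\}.\label{eq:threshold}
\end{equation}
This is the phase transition of nuclear-norm minimization under Gaussian measurements~\cite{OH,DGM,ALMT}. We will show that it is governed by the following deterministic quantity.

\begin{defn}[Mixing constant]\label{def:omega}
A linear map between matrix spaces is \emph{elementary} if it has the form $H\mapsto B_1HB_2$ or $H\mapsto B_1H^TB_2$. For a linear operator $K$ on $\HH=\R^{d_1\times d_2}$, viewed as an $N\times N$ matrix, let
\[
\omega(K)=\sup_{M\ne0\text{ elementary}}\frac{|\ip KM|}{\sqrt N\,\nF M}.
\]
The \emph{mixing constant} of $\A$ is $\omega_\A=\omega(\A^*\A-I)$.
\end{defn}

Lemma~\ref{lem:omega} shows that $\omega_\A\le\delta_2(\A)$, and that $\omega_\A$ is obtained from two spectral norms.

\begin{thm}[Phase transition for deterministic operators]\label{thm:main}
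Assume \eqref{eq:setting} and \eqref{eq:truth}. Suppose that $\delta_2(\A)\to0$, or more generally that $\omega_\A\to0$. Each statement below holds with probability tending to one over $(U,V)$, simultaneously for all $\Sigma$, $\xi$, $\lambda>0$, $r$, and all global minimizers.
\begin{itemize}
\item \emph{(Sufficiency)} If $\alpha>\asharp(\rho,\beta)$, then for each fixed $\eps>0$,
\begin{equation}
r\ge\rr,\;\;\lambda\ge C\nop{\A^*(\xi)}\implies\nnuc{X_{\lambda,r}-\Xs}\le\rr\bigl(C\lambda+\eps\nop{\Xs}\bigr),\label{eq:suff}
\end{equation}
where $C$ depends only on $\alpha,\beta,\rho,\eps$.
\item \emph{(Exact recovery)} If $\alpha>\asharp(\rho,\beta)$, and also $\A\in\RIP(\delta,k)$ with $k\ge t\rr$ for some fixed $\delta<1$ and $t>0$, then
\begin{equation}
r\ge\rr,\;\;\lambda\ge C\nop{\A^*(\xi)}\implies\nF{X_{\lambda,r}-\Xs}\le C\sqrt{\rr}\,\lambda,\label{eq:exact}
\end{equation}
where $C$ depends only on $\alpha,\beta,\rho,\delta,t$. Moreover, $\Xs$ is the unique minimizer of $\nnuc X$ subject to $\A(X)=\A(\Xs)$.
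\item \emph{(Necessity)} If $\alpha<\asharp(\rho,\beta)$, then
\begin{equation}
r\ge d,\;\;\xi=0\implies\nnuc{X_{\lambda,r}-\Xs}\ge c\,\rr\,\sigma_{\rr}(\Xs),\label{eq:fail}
\end{equation}
where $c>0$ depends only on $\alpha,\beta,\rho$.
\end{itemize}
\end{thm}

\begin{rem}[Comparison with the worst case]
The bound \eqref{eq:exact} is the conclusion of~\cite{Zhang}, but no relation between $\delta$ and $t$ is required. At order two, the worst-case condition $\delta_2<1/(2\rr-1)$ cannot be met under \eqref{eq:setting}, since $\delta_2\gtrsim d^{-1/2}$ by Lemma~\ref{lem:omega}. For typical ground truths, $\delta_2=o(1)$ already determines the threshold.
\end{rem}

\begin{rem}[What cannot be removed]
Deleting one direction from the row space places any prescribed matrix in the kernel, and changes $\omega_\A$ by $O(1/d)$. So some ground truths must be excluded. Under $\omega_\A\to0$ alone, the term in $\eps$ is also needed: a mask as in Example~\ref{ex:mask} may leave an entire row unobserved.
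\end{rem}

To the best of our knowledge, Theorem~\ref{thm:main} is the first result that derives the Gaussian curve for low-rank recovery from a deterministic condition on a general sensing operator.

\subsection{Extension to first-order methods}

The proof follows an iterative algorithm step by step, and the same analysis applies to a large class of algorithms. A \emph{program} is a fixed finite procedure that starts from independent Gaussian matrices with sides proportional to $d$. It forms linear combinations, products, transposes, and images under $\A^*\A$. Its \emph{moments} are the normalized traces of the resulting products. Definition~\ref{def:program} gives the details.

\begin{thm}[The universality class]\label{thm:class}
Assume \eqref{eq:setting}. Each moment of each program has a \emph{universal value}, determined by the program, by $\alpha$, and by the limiting ratios of the sides, with the following properties.
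\begin{itemize}
\item \emph{(Sufficiency)} If $\omega_\A\to0$, then every moment converges in probability to its universal value.
\item \emph{(Necessity)} There are two specific moments whose convergence in probability to their universal values implies $\omega_\A\to0$.
\end{itemize}
\end{thm}

An operator with a uniformly random row space has $\delta_2\to0$ with high probability~\cite{RFP}, so the universal values are the ones it produces. As an example, let $\Xs$ be a product of two Gaussian factors, let $\xi$ be Gaussian, and run gradient descent on \eqref{eq:loss} from a Gaussian initialization with $r/d$ tending to a positive limit. After any fixed number of steps, the normalized loss and recovery error have the same limits for all operators with $\omega_\A\to0$.

The two moments in the necessity statement are four-cycle counts. In this respect Theorem~\ref{thm:class} parallels the theorem of Chung, Graham, and Wilson~\cite{CGW} that the four-cycle count characterizes quasirandom graphs.

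\subsection{Organization}

Section~\ref{sec:prior} discusses earlier work and gives examples. Section~\ref{sec:recovery} derives the recovery bounds from Propositions~\ref{prop:cert} and~\ref{prop:trans}, and Section~\ref{sec:necessity} proves failure below the threshold. Section~\ref{sec:se} establishes state evolution and Theorem~\ref{thm:class}. Section~\ref{sec:props} uses it to prove the two propositions. Section~\ref{sec:conclusion} lists the remaining questions.

\subsection*{Notation}

The orthogonal projector onto the row space is $P=(m/N)\A^*\A$. For $H,H'\in\HH$ we use the normalized quantities
\[
|H|_1=\frac{\nnuc H}{d}\;\le\;|H|_2=\frac{\nF H}{\sqrt d}\;\le\;|H|_\infty=\nop H,\qquad (H,H')=\frac{\ip H{H'}}d .
\]
We write $\head_sH$ for a best approximation of rank at most $\lfloor sd\rfloor$ and $\tail_sH=H-\head_sH$, so that $|\tail_sH|_\infty\le|H|_1/s$. The map $\clip_s$ replaces each singular value $y$ by $\min\{y,s\}$. We set $S=UV^T$ and $H^\perp=(I-UU^T)H(I-VV^T)$.

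For an operator $K$, we put $\tr K=N^{-1}\Tr K$ and $\nHS K=N^{-1/2}\nF K$, and $\|K\|$ is its spectral norm. A \emph{standard} matrix has independent $\mathcal N(0,1/d_2)$ entries, and $G$ denotes a standard matrix in $\HH$. ``With high probability'' means with probability tending to one. Constants $c,C>0$ do not depend on $d$.

\section{Prior work \& Obstructions}\label{sec:prior}

RIP guarantees for nuclear-norm minimization begin with Recht, Fazel, and Parrilo~\cite{RFP} and Cand\`es and Plan~\cite{CP}. The sharp constants are due to Cai and Zhang~\cite{CZ} and Zhang and Li~\cite{ZL} for constrained estimators, and to Zhang~\cite{Zhang} for \eqref{eq:lasso}. McRae and Zhang~\cite{MZ} treat second-order critical points of \eqref{eq:loss}. These results apply to deterministic operators, and they are sharp for the worst pair of operator and ground truth.

The exact theory has so far relied on random operators. For Gaussian measurements, the curve \eqref{eq:threshold} was identified in~\cite{OH,DGM} and proved to be the transition in~\cite{ALMT}. It extends to operators with independent entries~\cite{OT} and to a class with independent rows~\cite{ASH}. State evolution with spectral nonlinearities has recently been proved for independent entries~\cite{LWF} and for random rank-one measurements~\cite{NLS}. For deterministic Ramanujan masks, a transition was observed numerically in~\cite{BV}.

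The closest precedent concerns sparse vectors. Monajemi et al.~\cite{MJGD} observed that many deterministic frames share the Gaussian transition. Dudeja, Sen, and Lu~\cite{DSL}, building on~\cite{DLS}, proved universality of first-order methods and of strongly convex separable estimators for deterministic designs with random column signs; see also~\cite{WZF}. They assume that the powers of the $n\times n$ Gram matrix are entrywise within $n^{-1/2+o(1)}$ of multiples of the identity. We adopt their viewpoint that randomness in the signal can replace randomness in the design.

\subsection{Why the existing arguments do not apply}

A deterministic operator offers no entries or rows to condition on or to resample. The vector proofs in~\cite{DSL,DLS} avoid this by expanding coordinatewise nonlinearities, whose Jacobians are diagonal. The Jacobian of a polynomial spectral nonlinearity is instead a sum of elementary operators, with a random eigenbasis. The operator must therefore be uncorrelated with \emph{all} elementary operators. Both kinds in Definition~\ref{def:omega} matter.

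\begin{example}[Two operators that fail at every rank]
Let $PX=\frac12(X+B_1XB_2)$ with traceless diagonal sign matrices $B_1,B_2$, which is a checkerboard mask. Alternatively, let $d_1=d_2$ and $PX=\frac12(X+X^T)$. In both cases $\alpha=1/2$. The matrix $P\Xs$ has the same measurements as $\Xs$, and $\nnuc{P\Xs}\le\nnuc{\Xs}$. So a generic $\Xs$ is not the unique minimizer, however small its rank.\hfill$\square$
\end{example}

There is a second obstruction. State evolution does not see $o(d)$ exceptional singular values or $o(d^2)$ exceptional directions. The LASSO is not strongly convex, so its error could lie in exactly these places. Lemma~\ref{lem:growth} and Proposition~\ref{prop:trans} deal with them.

\subsection{Operators with a vanishing mixing constant}

An operator $K$ on $\HH$ is an array $K_{oo'ii'}$ with two output indices $o,o'$ and two input indices $i,i'$. Its \emph{crossed flattenings} pair each output index with an input index. The matrix $\cF_1(K)$ has rows $(o,i)$ and columns $(o',i')$, and $\cF_2(K)$ has rows $(o,i')$ and columns $(o',i)$.

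\begin{lem}\label{lem:omega}
We have $\omega(K)=N^{-1/2}\max_j\nop{\cF_j(K)}$. For elementary $M,M'$ on $\HH$,
\begin{equation}
|\tr K|\le\omega(K)\le\nHS K,\qquad\omega(MKM')\le\|M\|\,\|M'\|\,\omega(K).\label{eq:omega}
\end{equation}
Moreover $\omega_\A\le\delta_2(\A)$, and $\delta_2(\A)^2\ge(N/m-1)/d$ under \eqref{eq:setting}.
\end{lem}
\begin{IEEEproof}
The elementary operators are those for which $\cF_1$ or $\cF_2$ has rank at most one, and $\nF M=\nF{B_1}\nF{B_2}$. This gives the formula for $\omega$. The bounds \eqref{eq:omega} hold because $I$ is elementary and elementary operators are closed under products and transposes.

Let $K=\A^*\A-I$. Polarization gives $|\ip E{KE'}|\le\delta_2$ for rank-one $E,E'$ of unit Frobenius norm. Expanding $B_1$ and $B_2$ in their SVDs yields $|\ip KM|\le\delta_2\nnuc{B_1}\nnuc{B_2}\le\delta_2\sqrt N\nF M$. Finally, $\nHS K^2=N/m-1$, so some coordinate matrix $E'$ has $N/m-1\le\nF{KE'}^2\le d\nop{KE'}^2\le d\delta_2^2$.
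\end{IEEEproof}

\begin{example}[Explicit Pauli designs]
Let $d_1=d_2=2^n$. For $a=(x,z)\in\mathbb F_2^{2n}$, define the real Pauli matrix by $W_ae_y=(-1)^{z\cdot y}e_{x+y}$. Measure the coefficients indexed by a set $\Omega$, and put $\phi=(N/m)1_\Omega-1$. Conjugation by a Pauli matrix multiplies $W_a$ by a character of $a$, and $W_a^T=(-1)^{x\cdot z}W_a$. Both flattenings are therefore diagonal in the Pauli basis, and $\omega_\A$ is the largest absolute Fourier coefficient of $\phi$ or of $(-1)^{x\cdot z}\phi$.

Take $\Omega$ to be the zero set of $q(a)=a_1a_2a_3+a_4a_5a_6+\cdots$. The correlation of $(-1)^q$ with any quadratic phase is at most its Gowers $U^3$ norm. That norm factors over the triples, so it decays exponentially in $n$. Hence $\alpha=1/2$ and $\omega_\A\to0$.\hfill$\square$
\end{example}

\begin{example}[Deterministic masks]\label{ex:mask}
If $\A$ samples the entries marked by $\Omega\in\{0,1\}^{d_1\times d_2}$, then $\omega_\A=N^{-1/2}\nop{(N/m)\Omega-\mathbf 1\mathbf 1^T}$. Thus $\omega_\A\to0$ precisely when the mask is a quasirandom bipartite graph.\hfill$\square$
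\end{example}

\section{LASSO recovery guarantees}\label{sec:recovery}

From here on we assume \eqref{eq:setting}, \eqref{eq:truth}, and $\omega_\A\to0$, unless stated otherwise. The goal is a lower bound on the increment
\[
\cI(H)=|\Xs+H|_1-|\Xs|_1 .
\]
For $0<\vartheta\le1$, let $\mathcal C_\vartheta=\{S+W:W=W^\perp,\ |W|_\infty\le\vartheta\}$. Since $\mathcal C_1$ is the subdifferential of the nuclear norm at $\Xs$, every $Y_0\in\mathcal C_\vartheta$ satisfies
\begin{equation}
\cI(H)\ge(S,H)+|H^\perp|_1\ge(Y_0,H)+(1-\vartheta)|H^\perp|_1.\label{eq:subgrad}
\end{equation}
The first proposition supplies an approximate dual certificate above the threshold and a descent direction below it. These objects may use auxiliary randomness, and they do not depend on $\Sigma$.

\begin{prop}[Certificate or descent]\label{prop:cert}
\leavevmode
\begin{enumerate}
\item[(a)] Let $\alpha>\asharp$. There is $\vartheta<1$ such that, for each $\eps>0$, there are random matrices $Y\in\range P$ and $Y_0\in\mathcal C_\vartheta$ with
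\[
Y=Y_0+E_1+E_2,\qquad|E_1|_\infty\le\eps,\qquad|E_2|_2\to0\text{ in probability}.
\]
Moreover, $\E\Phi(Y)\le C_\eps\,\E\Phi(G)$ for every deterministic seminorm $\Phi$ on $\HH$.
\item[(b)] Let $\alpha<\asharp$. There are $c_0,C_0>0$ such that, for each $\eps>0$, with high probability there are $H\in\ker P$ and $H_0\in\HH$ with
\[
|H-H_0|_2\le\eps,\qquad|H_0|_2\le C_0,\qquad(S,H_0)+|H_0^\perp|_1\le-c_0.
\]
\end{enumerate}
\end{prop}

The second proposition says that a matrix close to both the kernel and the tangent space has few singular values of appreciable size. Note that $\asharp>\tau$.

\begin{prop}[Transversality]\label{prop:trans}
Let $\alpha>\tau$. For each $\eps\in(0,1)$ there is $\eta\in(0,\eps]$ such that, with high probability, every $H\in\HH$ satisfies
\[
|H|_1\le1,\quad|H^\perp|_1+|PH|_2\le\eta\implies|\tail_\eps H|_\infty\le\eps .
\]
\end{prop}

As in~\cite{Zhang}, global optimality enters only through a comparison with the feasible point $\Xs$. Put $E=X_{\lambda,r}-\Xs$ and $\lambda_0=\nop{\A^*(\xi)}$. Since $\|\A(E)\|_2\ge\nF{PE}$ and $\ip\xi{\A(E)}\le\lambda_0\nnuc E$, the comparison gives $\frac12|PE|_2^2+\lambda\cI(E)\le\lambda_0|E|_1$. Using $4\lambda x-x^2/2\le8\lambda^2$, we obtain, for $p\in\{1,2\}$ and any $c>0$,
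\begin{equation}
\cI(E)\ge c|E|_p-4|PE|_2,\quad\lambda\ge2\lambda_0/c\implies|E|_p\le16\lambda/c.\label{eq:closure}
\end{equation}

\subsection{Exact recovery}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}, exact recovery]
Fix $\eps$ so small that $\eps d\le k$ and $\sqrt{(1-\delta)m/N}\,(1-\eps)>2\eps$ for large $d$. If $|H|_2=1$ and $|\tail_\eps H|_\infty\le\eps$, then RIP applied to $\head_\eps H$ gives $|PH|_2>\eps$. Proposition~\ref{prop:trans} and homogeneity therefore give, with high probability,
\[
|H^\perp|_1+|PH|_2\ge\eta|H|_2\qquad\text{for all }H.
\]
Put $c_1=(1-\vartheta)\eta/2$. By Proposition~\ref{prop:cert}(a), with high probability there are $Y\in\range P$ and $Y_0\in\mathcal C_\vartheta$ with $|Y-Y_0|_2\le c_1$, and hence $|Y|_2\le2$. Then $(Y_0,H)\ge-2|PH|_2-c_1|H|_2$, and \eqref{eq:subgrad} yields
\[
\cI(H)\ge c_1|H|_2-3|PH|_2\qquad\text{for all }H.
\]
Taking $H\in\ker P$ proves uniqueness, and \eqref{eq:closure} with $p=2$ proves \eqref{eq:exact}.
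\end{IEEEproof}

\subsection{Recovery from the mixing condition alone}

Without high-order RIP, the kernel may contain matrices with $|H|_2\gg|H|_1$, against which the error $E_2$ is not small. We remove the head of $H$ at a scale adapted to $H$, and control it by an entropy bound. Let
\[
\mathcal S_s=\{Z\in\HH:\rank(Z)\le sd,\ |Z|_1\le1\}.
\]

\begin{lem}\label{lem:net}
For $0<s\le1$, the set $\mathcal S_s$ is covered by $\exp(Cd^2s\log(2/s))$ balls of radius $s$ in $|\cdot|_2$.
\end{lem}
\begin{IEEEproof}
For $l\ge0$, let $Z_l$ collect the SVD terms of $Z$ with indices $sd2^{-l-1}<i\le sd2^{-l}$. Then $\rank(Z_l)\le sd2^{-l}$, and $|Z_l|_2\le2^{l+1}/s$ because $\sigma_i(Z)\le d/i$. By~\cite[Lem.~3.1]{CP} and a discretization of the radius, the matrices of rank at most $k$ in a unit Euclidean ball have an $\eta$-net of size $(C/\eta)^{Ckd}$. Approximate $Z_l$ to accuracy $s2^{-l-1}$. The logarithm of the number of choices is at most $Cd^2s\sum_l2^{-l}\log(C4^l/s^2)$.
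\end{IEEEproof}

We also use the following consequence of Mirsky's inequality~\cite{Mirsky}, which is the perturbation lemma of~\cite{Zhang}:
\begin{equation}
\rank(Z)\le sd\implies|X+Z|_1\ge|X|_1+|Z|_1-2|\head_sX|_1.\label{eq:mirsky}
\end{equation}

\begin{lem}\label{lem:growth}
Let $\alpha>\asharp$. For each $\eps\in(0,1/2)$, with high probability, all $H$ and $\Sigma$ satisfy
\begin{equation}
\cI(H)\ge(1-\vartheta)|H^\perp|_1-3|PH|_2-6\eps\bigl(|H|_1+|\Xs|_\infty\bigr).\label{eq:growth}
\end{equation}
\end{lem}
\begin{IEEEproof}
Take $Y$ from Proposition~\ref{prop:cert}(a), so that $|Y|_2\le2$ with high probability. For $j\ge1$, put $s_j=4^{-j}$ and define the seminorm
\[
\Phi_j(Y)=\sup_{Z\in\mathcal S_{s_j}}\frac{|(Y,PZ)|}{1+|PZ|_2}.
\]
Passing to the centers $Z'$ of the balls in Lemma~\ref{lem:net} gives $\Phi_j(G)\le s_j|G|_2+2\max_{Z'}|(G,PZ')|/(1+|PZ'|_2)$. Each Gaussian variable in the maximum has variance at most $1/N$. Hence $\E\Phi_j(G)\le C2^{-j}\sqrt j$ for fixed $j$ and large $d$. The same bound holds for $Y$ with a constant depending on $\eps$.

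Let $w_j=1+2^j\Phi_j(Y)$, and fix an integer $J$ with $4^{-J}\le\eps$. By Markov's inequality, the event
\begin{equation}
6J^{-2}\sum_{J<j\le2J}w_j\le\eps\label{eq:event}
\end{equation}
fails with probability at most $C_\eps'J^{-1/2}$. We work on this event.

\emph{Choice of scale.} Given $H$, put $a=|H|_1$ and $b_l=|\tail_{s_l}H|_\infty$. Grouping singular values gives $|\tail_{s_j}H|_2\le2\sum_{l=1}^j2^{-l}b_l$ and $\frac34\sum_ls_lb_l\le a$. Therefore $\sum_j2^{-j}|\tail_{s_j}H|_2\le6a$. For $J$ pairs of nonnegative numbers, Cauchy--Schwarz gives $\min_jx_jy_j\le J^{-2}\sum x_j\sum y_j$. So there is $j\in(J,2J]$ for which $F=\tail_{s_j}H$ satisfies
\begin{equation}
\bigl(2^{-j}+\Phi_j(Y)\bigr)|F|_2\le\eps a.\label{eq:scale}
\end{equation}
Also $\Phi_j(Y)\le2^{-J}w_j\le\eps$ by \eqref{eq:event}. Put $Z=H-F$.

\emph{The tail.} Since $Z\in a\mathcal S_{s_j}$ and $|PZ|_2\le|F|_2+|PH|_2$,
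\[
|(Y,PZ)|\le\Phi_j(Y)\bigl(a+|F|_2+|PH|_2\bigr)\le2\eps a+|PH|_2.
\]
Thus $(Y,F)=(Y,PH)-(Y,PZ)\ge-3|PH|_2-2\eps a$. Next, $|(E_1,F)|\le\eps a$ and $|(E_2,F)|\le16^J|E_2|_2\,a$, and $16^J|E_2|_2\le\eps$ with high probability. So \eqref{eq:subgrad} gives
\[
\cI(F)\ge(1-\vartheta)|F^\perp|_1-3|PH|_2-4\eps a.
\]

\emph{The head.} By \eqref{eq:scale}, $|\head_{s_j}(\Xs+F)|_1\le s_j|\Xs|_\infty+2^{-j}|F|_2\le\eps(|\Xs|_\infty+a)$. Hence \eqref{eq:mirsky} gives
\[
\cI(H)\ge\cI(F)+|Z|_1-2\eps(|\Xs|_\infty+a).
\]
Since $|H^\perp|_1\le|F^\perp|_1+|Z|_1$, this proves \eqref{eq:growth}. That inequality does not involve $J$, so letting $J\to\infty$ after $d\to\infty$ shows that it holds with high probability.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}, sufficiency]
Fix $\eps\in(0,1/4)$ and take $\eta$ from Proposition~\ref{prop:trans}. Apply Lemma~\ref{lem:growth} with $(1-\vartheta)\eta\eps/6$ in place of $\eps$. Consider any $H$ with $|H|_1\ge8\eps|\Xs|_\infty$.

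If $|H^\perp|_1+|PH|_2>\eta|H|_1$, then \eqref{eq:growth} gives
\[
\cI(H)+4|PH|_2\ge(1-\vartheta)\eta\bigl[(1-\eps)|H|_1-\eps|\Xs|_\infty\bigr]\ge\tfrac14(1-\vartheta)\eta|H|_1.
\]
Otherwise Proposition~\ref{prop:trans} gives $|\tail_\eps H|_1\le\eps|H|_1$. Applying \eqref{eq:mirsky} to $\head_\eps H$ then yields
\[
\cI(H)\ge(1-2\eps)|H|_1-2\eps|\Xs|_\infty\ge\tfrac14|H|_1.
\]
In both cases $\cI(H)\ge c_2|H|_1-4|PH|_2$, with $c_2=(1-\vartheta)\eta/4$. By \eqref{eq:closure}, the condition $\lambda\ge2\lambda_0/c_2$ implies $|E|_1\le\max\{8\eps|\Xs|_\infty,16\lambda/c_2\}$. Rescaling $\eps$ gives \eqref{eq:suff}.
\end{IEEEproof}

\section{Necessity by a descent direction}\label{sec:necessity}

Below the threshold, we follow the direction from Proposition~\ref{prop:cert}(b) for a step of constant length. The factored form of the nuclear norm controls the curvature along the way.

\begin{lem}\label{lem:curv}
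For every $H\in\HH$, we have $\cI(H)\le(S,H)+|H^\perp|_1+|H|_2^2/\sigma_{\rr}(\Xs)$.
\end{lem}
\begin{IEEEproof}
Let $L=U\Sigma^{1/2}$, $R=V\Sigma^{1/2}$, $L'=HV\Sigma^{-1/2}$, and $R'=(I-VV^T)H^TU\Sigma^{-1/2}$. Then
\[
\Xs+H=(L+L')(R+R')^T-L'R'^T+H^\perp.
\]
Apply $\nnuc{B_1B_2^T}\le\frac12(\nF{B_1}^2+\nF{B_2}^2)$ to the two products. The claim follows from $\ip L{L'}=\ip SH$, $\ip R{R'}=0$, and $\nF{L'}^2+\nF{R'}^2\le\nF H^2/\sigma_{\rr}(\Xs)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}, necessity]
Use Proposition~\ref{prop:cert}(b) with $\eps=c_0/4$, and put $s=c_0\sigma_{\rr}(\Xs)/(4C_0^2)$. By Lemma~\ref{lem:curv},
\[
\cI(sH)\le\cI(sH_0)+s\eps\le-sc_0/2.
\]
When $\xi=0$, the matrix $\Xs+sH$ fits the data exactly, and it is feasible for $r\ge d$. Every minimizer therefore has $|X_{\lambda,r}|_1\le|\Xs|_1-sc_0/2$. The triangle inequality gives \eqref{eq:fail}.
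\end{IEEEproof}

\section{State evolution for deterministic operators}\label{sec:se}

Put $\alpha_d=m/N$ and normalize the projector as
\begin{equation}
\Delta=\frac{P-\alpha_dI}{\sqrt{\alpha_d(1-\alpha_d)}},\qquad\text{so that}\qquad\Delta^2=I+\kappa\Delta,\quad\kappa=\frac{1-2\alpha_d}{\sqrt{\alpha_d(1-\alpha_d)}}.\label{eq:Delta}
\end{equation}
Then $\Delta$ is symmetric, $\|\Delta\|=O(1)$, and $\omega_\A\to0$ is equivalent to $\omega(\Delta)\to0$.

\begin{defn}[Program]\label{def:program}
Fix finitely many \emph{sides} $n_1=d_1,n_2=d_2,n_3,\dots$, such that each $n_s/d$ has a positive limit. An $n_s\times n_t$ matrix has \emph{shape} $(s,t)$, and sides are distinguished by their labels even when their sizes agree.

A \emph{word} is a product of variables and their transposes in which adjacent labels match. Identity matrices count as empty words. A \emph{polynomial} is a fixed linear combination of words of one shape, with deterministic coefficients that converge as $d\to\infty$.

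A \emph{program} has finitely many variables of two kinds. The \emph{inputs} are independent standard matrices of shapes $(s,t)$ with $s\ne t$. The \emph{outputs} are $Z_a=\Delta p_a$, where $p_a$ is a polynomial of shape $(1,2)$ in the inputs and earlier outputs. Inputs have depth zero, and the depth of $Z_a$ is one more than the largest depth occurring in $p_a$. A \emph{moment} is $d^{-1}\Tr w$ for a word $w$ of shape $(s,s)$.
\end{defn}

Let $\partial_bw$ be the formal derivative of $w$ in the variable $b$, regarded as a linear map. A program is \emph{centered} if $\E\tr\partial_bp_a\to0$ for all outputs $a,b$. This is the divergence-free condition of orthogonal and vector approximate message passing~\cite{MP,RSF}.

The \emph{Gaussian model} of a program keeps the inputs. It replaces the outputs by linear combinations $\tilde Z_a$ of new independent standard matrices, chosen recursively so that
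\[
\E(\tilde Z_a,\tilde Z_b)=c_{ab}\coloneqq\lim\E(\tilde p_a,\tilde p_b).
\]
Here $\tilde p_a$ is $p_a$ evaluated in the model. The limits exist because expected moments of independent Gaussian matrices converge, by Wick's formula.

\begin{prop}[State evolution]\label{prop:se}
Every moment of a centered program converges in probability and in mean to the same constant as in its Gaussian model.
\end{prop}

The proof integrates by parts in the inputs. This produces alternating products of $\Delta$ and elementary operators, and the main step is to show that $\omega$ remains small on these products.

\subsection{Gaussian calculus}

Let $g$ be the vector of all input entries, and let $\dot g,g'$ be independent copies of it. For a polynomial map $F$ with Jacobian $J_F$, put
\[
\dot F=J_F(g)\dot g,\qquad\dot F^\theta=J_F(g_\theta)\dot g,\qquad g_\theta=\theta g+\sqrt{1-\theta^2}\,g'.
\]
We use Pisier's inequality~\cite[Thm.~2.2]{Pisier} and the Gaussian covariance identity~\cite{HPS}. For a seminorm $\Phi$, an exponent $q\ge1$, and a bilinear map $\mathsf b$, they state
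\begin{align}
\E\,\Phi(F-\E F)^q&\le(\pi/2)^q\,\E\,\Phi(\dot F)^q,\label{eq:pisier}\\
\E\,\mathsf b(F_1,F_2)&=\mathsf b(\E F_1,\E F_2)+\int_0^1\E\,\mathsf b(\dot F_1,\dot F_2^\theta)\,d\theta.\label{eq:cov}
\end{align}
We also use \emph{covariance comparison}: by Jensen's inequality, enlarging the covariance of a centered Gaussian vector can only increase $\E\Phi^q$. The symbol $O_*(1)$ denotes a random quantity each of whose moments is bounded uniformly in $d$.

\begin{lem}[A priori bounds]\label{lem:apriori}
In any program, with no assumption on $\omega_\A$, every word $w$ has $\nop w=O_*(1)$ and $\|J_w\|=O_*(1)$. Every moment has variance $O(d^{-2})$. Words of shape $(s,t)$ with $s\ne t$ have mean zero. Every polynomial $Y$ of shape $(1,2)$ satisfies $\E\Phi(Y)\le C_Y\E\Phi(G)$ for all seminorms $\Phi$.
\end{lem}
\begin{IEEEproof}
Assign a sign $\epsilon_s$ to each side, and multiply each input of shape $(s,t)$ by $\epsilon_s\epsilon_t$. This preserves the law of $g$ and multiplies every word of shape $(s,t)$ by $\epsilon_s\epsilon_t$. The claim about means follows.

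For $Y$ of shape $(1,2)$, the matrix $\dot Y$ is Gaussian given $g$, with covariance at most $\|J_Y\|^2I/d_2$. So \eqref{eq:pisier} and covariance comparison give
\begin{equation}
\E\Phi(Y)^q\le(\pi/2)^q\,\E\|J_Y\|^q\;\E\Phi(G)^q.\label{eq:subg}
\end{equation}
The two norm bounds hold for inputs, and they pass to words by the product rule. If they hold for all variables before $Z_a$, then $\|J_{Z_a}\|\le\|\Delta\|\|J_{p_a}\|=O_*(1)$, and \eqref{eq:subg} gives $\nop{Z_a}=O_*(1)$. This proves them by induction. Finally, $d^{-1}\Tr\dot w$ has conditional variance at most $C\|J_w\|^2d^{-2}$, so \eqref{eq:pisier} gives the variance bound.
\end{IEEEproof}

These bounds let us pass between convergence in probability and convergence in mean, which we do without further comment.

\subsection{Alternating products}

Write $[\Gamma]$ for the operator that multiplies a matrix by $\Gamma$ on one side, either left or right.

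\begin{lem}[Two contractions]\label{lem:contract}
Let $\Gamma,\Gamma'$ be jointly Gaussian centered matrices with sides $O(d)$, each with covariance at most $I/d$. Let $K$ be a deterministic operator on $\HH$, and let $K'$ be a deterministic linear map into $\HH$. Whenever the products are defined,
\begin{align}
\nHS{\E\,[\Gamma]K[\Gamma']}&\le C\,\omega(K),\label{eq:con1}\\
\E\,\omega(K'[\Gamma]K)&\le C\,\|K'\|\sqrt{\|K\|\,\omega(K)}.\label{eq:con2}
\end{align}
\end{lem}
\begin{IEEEproof}
The pair of crossed flattenings is unchanged, up to transposition, when the two output indices or the two input indices are exchanged. We may therefore name the indices in whichever order is convenient.

For \eqref{eq:con1}, let $o$ and $i$ be the indices of $K$ on which $\Gamma$ and $\Gamma'$ act. The expectation has entries $\sum_{o,i}\E[\Gamma_{xo}\Gamma'_{iy}]K_{oo'ii'}$. The array $\E[\Gamma_{xo}\Gamma'_{iy}]$ is a cross-covariance matrix of size $O(d^2)$ and spectral norm at most $1/d$, so its Frobenius norm is $O(1)$. Arrange it with rows $(x,y)$ and columns $(o,i)$. It is then multiplied by a crossed flattening of $K$, whose spectral norm is at most $\sqrt N\omega(K)$. This proves \eqref{eq:con1}.

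For \eqref{eq:con2}, assume $\|K\|=\|K'\|=1$. By covariance comparison, assume also that $\Gamma$ has independent $\mathcal N(0,1/d)$ entries. Either crossed flattening of the product can be written as
\[
\cF_{(o,i),(o',i')}=\sum_{x,y,z}K'_{oo'xz}\,\Gamma_{xy}\,K_{yzii'}.
\]
We have $\E\nF\cF^2\le\E\nF{[\Gamma]}^2\le CN$. For a unit vector $v=(v_{oi})$, set $K^v_{(o',x),(z,i)}=\sum_ov_{oi}K'_{oo'xz}$. Then $\nF{K^v}\le\nF{v\otimes I}\le C\sqrt d$, and
\[
\E\|\cF^Tv\|_2^2=\frac1d\sum_{o',x,y,i'}\Bigl(\sum_{z,i}K^v_{(o',x),(z,i)}K_{yzii'}\Bigr)^2\le\frac{\nF{K^v}^2}d\,N\omega(K)^2\le CN\omega(K)^2.
\]
The inequality holds because the grouping $(z,i),(y,i')$ is a crossed flattening of $K$. The same argument applies to $\cF^T$. So $\E\cF\cF^T$ and $\E\cF^T\cF$ have trace at most $CN$ and spectral norm at most $CN\omega(K)^2$.

Write $\cF=\sum_j\gamma_jA_j$ with independent standard normal $\gamma_j$. Wick's formula gives
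\[
\E\Tr(\cF\cF^T)^2=\nF{\E\cF\cF^T}^2+\nF{\E\cF^T\cF}^2+\sum_{j,l}\Tr(A_jA_l^T)^2.
\]
The last sum is at most $\sum_{j,l}\nF{A_jA_l^T}^2=\nF{\E\cF^T\cF}^2$. Hence $\E\nop\cF^4\le CN^2\omega(K)^2$, which proves \eqref{eq:con2}.
\end{IEEEproof}

A \emph{local operator} of a program is a finite linear combination, with bounded deterministic coefficients, of elementary maps whose factors $B_1,B_2$ are words. Each $\partial_bw$ is local, and local operators are closed under products and transposes.

\begin{lem}[Alternating products]\label{lem:chain}
Let $M_1,\dots,M_j$ be local operators on $\HH$ with $\nHS{\E M_i}\to0$ for each $i$. Then $K=\Delta M_1\Delta\cdots M_j\Delta$ satisfies $\E\,\omega(K)\to0$.
\end{lem}
\begin{IEEEproof}
We use induction on $j$. The case $j=0$ is the hypothesis $\omega(\Delta)\to0$. For $j\ge1$, write $K=K_i^-M_iK_i^+$, where $K_i^\pm$ are shorter products of the same kind.

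By the product rule, $\dot M_i$ is a finite sum of terms $M[\Gamma]$. Here $M$ is elementary, depends only on $g$, and has norm $O_*(1)$. The matrix $\Gamma$ is the derivative of a word, so given $g$ it is Gaussian with covariance at most $O_*(1)I/d$. Each term can equally be written with the Gaussian multiplication applied last.

\emph{Fluctuation.} We have $\dot K=\sum_iK_i^-\dot M_iK_i^+$. Use \eqref{eq:pisier}, and then \eqref{eq:con2} conditionally on $g$:
\[
\E\,\omega(K-\E K)\le\sum_i\E\bigl[O_*(1)\,\omega(K_i^+)^{1/2}\bigr]\to0.
\]

\emph{Mean.} We have $\E K=\Delta\,\E[M_1K_1^+]$. Apply \eqref{eq:cov} to the product $M_1K_1^+$. The product of the means satisfies $\nHS{\E M_1\,\E K_1^+}\to0$. The integrand is a sum over $i\ge2$ of expectations of terms
\[
M\,[\Gamma]\,K_{1i}(g_\theta)\,[\Gamma']\,M'K_i^+(g_\theta),\qquad K_{1i}=\Delta M_2\Delta\cdots M_{i-1}\Delta .
\]
Given $(g,g')$, only $\Gamma$ and $\Gamma'$ are random. By \eqref{eq:con1}, the conditional mean has $\nHS\cdot$-norm at most $O_*(1)\,\omega(K_{1i}(g_\theta))$. Since $g_\theta$ has the law of $g$, the expectation of this bound tends to zero uniformly in $\theta$. Hence $\omega(\E K)\le\nHS{\E K}\to0$.
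\end{IEEEproof}

The next lemma reduces the hypothesis on $\E M_i$ to a condition on traces.

\begin{lem}\label{lem:mean}
Suppose that Proposition~\ref{prop:se} holds for programs of depth at most $\ell$. Then every local operator $M$ on $\HH$ of a centered program of depth at most $\ell$ satisfies $\nHS{\E M-(\E\tr M)I}\to0$.
\end{lem}
\begin{IEEEproof}
We may assume that $M$ is elementary, with factors $B_1,B_2$. Adjoin an independent copy of the program, marked by primes. The doubled program is centered and has the same depth. By Lemma~\ref{lem:apriori},
\[
\nF{\E M}^2=\E\bigl[\ip{B_1}{B_1'}\ip{B_2}{B_2'}\bigr]=\nF{\E B_1}^2\nF{\E B_2}^2+o(d^2).
\]
If $MH=B_1H^TB_2$, then $B_1$ has shape $(1,2)$, so $\E B_1=0$ and the claim follows.

If $MH=B_1HB_2$, then $B_s$ has shape $(s,s)$. Up to $o(d)$, both $\nF{\E B_s}^2=\E\ip{B_s}{B_s'}$ and $\E\Tr B_s$ may be computed in the Gaussian model of the doubled program. There the two copies are independent, and $\E B_s$ is a multiple of the identity by rotation invariance. Thus $\nF{\E B_s}^2=(\E\Tr B_s)^2/d_s+o(d)$. Since $\tr M=\Tr B_1\Tr B_2/N$, we get $\nHS{\E M}^2=(\E\tr M)^2+o(1)$, which is the claim.
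\end{IEEEproof}

\subsection{The moment recursion}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:se}]
We use induction on the depth. A program of depth zero is its own Gaussian model. Assume the result for depth at most $\ell$, and take a centered program of depth $\ell+1$.

Fix $\theta\in[0,1]$. The variables of depth at most $\ell$, evaluated at both $g$ and $g_\theta$, belong to a centered program of depth at most $\ell$ with inputs $(g,g')$. Call $\Delta M_1\Delta\cdots M_j\Delta$, with $j\ge0$, a \emph{chain} if the $M_i$ are local operators of that program with $\E\tr M_i\to0$. Call $K$ \emph{negligible} if $\E\omega(K)\to0$. Chains are negligible by Lemmas~\ref{lem:chain} and~\ref{lem:mean}. By \eqref{eq:omega}, they remain so after multiplication by local operators of any depth.

\emph{Step 1: products of chains.} Let $K,K'$ be chains, and let $M$ be a local operator on $\HH$ of the same program. We claim that $KMK'$ is a bounded deterministic multiple of $I$ plus a negligible operator. Subtracting $(\E\tr M)I$ from $M$ produces a chain, so it suffices to treat $KK'$. Write $K=K_0\Delta$ and $K'=\Delta K_0'$. By \eqref{eq:Delta},
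\[
KK'=K_0K_0'+\kappa K_0\Delta K_0',
\]
and $K_0\Delta K_0'$ is a chain. If $K_0=K_0'=I$, the first term is $I$. If exactly one of them is $I$, it is a product of a chain and a local operator. Otherwise it is again a local operator between two chains, now shorter. The claim follows by induction on the length.

\emph{Step 2: Jacobians.} Let $J_b$ denote the Jacobian of the variable $b$. For an input it is a coordinate projection. For an output, $J_a=\Delta\sum_b(\partial_bp_a)J_b$. Unrolling this identity and using centeredness expresses $J_a$ as a finite sum of terms $KMJ_e$, where $K$ is a chain, $e$ is an input, and $M$ is local. For inputs $e,e'$, the product $J_eJ_{e'}^T$ is the identity if $e=e'$ and zero otherwise.

Let $a$ be an output and $w$ a polynomial of shape $(1,2)$. If $b$ is an output, Step~1 shows that
\[
J_b(g)J_a(g_\theta)^T-c_{ab}(\theta)I\ \text{ is negligible, where }\ c_{ab}(\theta)=\E\tr\bigl[J_b(g)J_a(g_\theta)^T\bigr].
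\]
If $b$ is an input, then $(\partial_bw)J_bJ_a(g_\theta)^T$ is a sum of local operators times chains, and so it is negligible.

\emph{Step 3: integration by parts.} Since $\E Z_a=0$, the identity \eqref{eq:cov} gives
\[
\E(w,Z_a)=\sum_b\int_0^1\E\tr\bigl[(\partial_bw)J_b(g)J_a(g_\theta)^T\bigr]d\theta.
\]
The integrands are uniformly bounded. By Step~2, \eqref{eq:omega}, and dominated convergence,
\begin{equation}
\E(w,Z_a)=\sum_{b\text{ output}}\bar c_{ab}\,\E\tr\partial_bw+o(1),\qquad\bar c_{ab}=\int_0^1c_{ab}(\theta)\,d\theta=\E(Z_b,Z_a).\label{eq:sd}
\end{equation}
Taking $w=p_b$ and using centeredness gives $\E(p_b,Z_a)\to0$. Then \eqref{eq:Delta} and the induction hypothesis give $\bar c_{ab}=\E(p_b,p_a)+\kappa\E(p_b,Z_a)\to c_{ab}$.

\emph{Step 4: identification.} By cyclicity and transposition, any moment that contains an output equals $(w,Z_a)$ for a word $w$. In $\tr\partial_bw$, an occurrence $w=B_1Z_bB_2$ contributes $\Tr B_1\Tr B_2/N$. An occurrence $w=B_1Z_b^TB_2$ contributes $\ip{B_1}{B_2}/N=O_*(1)/d$. Moments have vanishing variance, so \eqref{eq:sd} expresses the limit of this moment through limits of shorter moments. The Gaussian model satisfies the same recursion, by Gaussian integration by parts. Moments without outputs agree in the two models. Induction on the length of the word finishes the proof.
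\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:class}]
For sufficiency, we rewrite an arbitrary program in terms of a centered one. Suppose that the variables so far are polynomials in a centered program with outputs $Z_b=\Delta p_b$, and that the next variable is $\Delta p$. By Proposition~\ref{prop:se}, the limits $\gamma_b=\lim\E\tr\partial_bp$ exist and can be computed in the Gaussian model. Put $p^\circ=p-\sum_b\gamma_bZ_b$. Adding the output $\Delta p^\circ$ keeps the program centered, and
\[
\Delta p=\Delta p^\circ+\sum_b\gamma_b(p_b+\kappa Z_b).
\]
So every moment converges to a value computed in a Gaussian model, which does not involve $\A$. This is its universal value.

For necessity, let $G_1,G_2,G_3\in\HH$ be inputs and put $T=(\Delta G_1)(\Delta G_2)^T(\Delta G_3)$. Each $G_i$ occurs exactly twice in each expression below. Pairing the two occurrences gives
\begin{align*}
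\E\ip{\Delta(G_1G_2^TG_3)}T&=d_2^{-3}\Tr\bigl(\cF_1(\Delta)\cF_1(\Delta)^T\bigr)^2,\\
\E\ip{\Delta(G_3G_2^TG_1)}T&=d_2^{-3}\Tr\bigl(\cF_2(\Delta)\cF_2(\Delta)^T\bigr)^2.
\end{align*}
The cubic words are uncorrelated with each $G_i$. In the Gaussian model their outputs are therefore independent of $T$, and both universal values are zero. If both moments tend to zero in probability, then so do their means, by Lemma~\ref{lem:apriori}. Hence $\nop{\cF_j(\Delta)}^4=o(dd_2^3)=o(N^2)$ for $j=1,2$, that is, $\omega_\A\to0$.
\end{IEEEproof}

\section{Proofs of Propositions~\ref{prop:cert} and~\ref{prop:trans}}\label{sec:props}

\subsection{Certificate or descent}

We obtain both objects as approximate fixed points of one iteration. The use of message passing to construct a dual certificate follows Bayati, Lelarge, and Montanari~\cite{BLM}.

For $u>0$, let $\Pi(Z)=uS+\clip_{\vartheta u}(Z^\perp)$ be the Euclidean projection onto $u\mathcal C_\vartheta$, and put $\Psi(Z)=Z-\Pi(Z)$. If $G$ is independent of $(U,V)$, then in probability
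\begin{align*}
|\Psi(G)|_2^2&\to\ee(u)\coloneqq\tau+\rho u^2+(1-\rho)\int(y-\vartheta u)_+^2\,\nu(dy),\\
(G,\Psi(G))&\to\chi(u)\coloneqq\tau+(1-\rho)\int y\,(y-\vartheta u)_+\,\nu(dy).
\end{align*}
Since $\int y^2\,\nu(dy)=1-\beta\rho$, we have $\tau\le\chi<1$. Put $h=\sqrt{\ee-\chi^2}$.

\begin{lem}[Tuning]\label{lem:tune}
If $\alpha>\asharp$, there are $\vartheta<1$ and $u>0$ with $\ee>\chi$ and $\alpha/(1-\alpha)=h^2/(1-\chi)^2$. If $\alpha<\asharp$, then for $\vartheta=1$ there is $u>0$ with $\ee>\chi$ and $\alpha/(1-\alpha)=\chi^2/h^2$.
\end{lem}
\begin{IEEEproof}
The function $\ee$ is strictly convex and continuously differentiable, with $\ee'(0)<0$ and $\ee(u)\to\infty$. Let $u_\vartheta>0$ be its minimizer and $\ee_\vartheta$ its minimum. Differentiation gives $\ee-\chi=u\,\ee'(u)/2$. So $\ee=\chi$ at $u_\vartheta$, and $\ee>\chi$ for $u>u_\vartheta$.

At $u_\vartheta$, both ratios in the statement equal $\ee_\vartheta/(1-\ee_\vartheta)$. As $u\to\infty$, the first tends to infinity and the second to zero. We have $\ee_1=\asharp$, and if $\alpha>\asharp$ then $\ee_\vartheta<\alpha$ for $\vartheta$ close to one. The intermediate value theorem gives both claims.
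\end{IEEEproof}

Fix these parameters, and define $f(Z)=(\chi Z-\Psi(Z))/h$. Then $|f(G)|_2\to1$ and $(G,f(G))\to0$.

The inequality $\ee>\chi$ makes $f$ a contraction on Gaussian pairs. Let $G,G'$ be jointly Gaussian standard matrices with a fixed entrywise correlation, independent of $(U,V)$, and let $t=\lim|G-G'|_2$. Writing each as a multiple of the other plus an independent matrix gives $(G-G',\Psi(G)-\Psi(G'))\to\chi t^2$. The residual of a convex projection is firmly nonexpansive, so $|\Psi(G)-\Psi(G')|_2^2\le(G-G',\Psi(G)-\Psi(G'))$. Expanding the square yields, in probability,
\begin{equation}
|f(G)-f(G')|_2\le q\,t+o(1),\qquad q^2=\frac{\chi-\chi^2}{\ee-\chi^2}<1.\label{eq:contraction}
\end{equation}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:cert}]
Let $\eps$ be small. In this proof, $C$ does not depend on $\eps$.

\emph{Polynomial approximation.} Take a third side $n_3=\rr$ and inputs $G_1,G_2$ of shapes $(1,3)$ and $(2,3)$. Realize $U=G_1(G_1^TG_1)^{-1/2}$ and $V=G_2(G_2^TG_2)^{-1/2}$. Since $\rho<1$, with high probability the singular values of $G_1,G_2$ lie in a fixed compact subinterval of $(0,\infty)$.

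Approximate the clipping function uniformly by an odd polynomial, and then approximate $x^{-1/2}$. This gives a polynomial $p(Z)=p(G_1,G_2,Z)$ such that, on the event just described,
\begin{equation}
|p(Z)-f(Z)|_\infty\le C\eps\qquad\text{whenever }|Z|_\infty\le3.\label{eq:approx}
\end{equation}
We have $|G|_\infty\le3$ with high probability. After subtracting an $O(\eps)$ multiple of $Z$ and rescaling by $1+O(\eps)$, we may therefore assume that \eqref{eq:approx} holds together with $|p(G)|_2\to1$ and $(G,p(G))\to0$. Gaussian integration by parts then gives $\E\tr\partial_Zp(G)\to0$.

\emph{The iteration.} Let $Z_0\in\HH$ be a further input, and set $Z_{k+1}=\Delta p(Z_k)$. By Proposition~\ref{prop:se} and induction on $k$, this program is centered, and each $\tilde Z_k$ in its Gaussian model is standard and independent of $G_1,G_2$. Let $t_k=\lim|Z_{k+1}-Z_k|_2$. By \eqref{eq:contraction} and \eqref{eq:approx},
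\[
t_{k+1}=\lim|p(\tilde Z_{k+1})-p(\tilde Z_k)|_2\le q\,t_k+C\eps.
\]
Fix $k$ so large that $t_k\le C\eps$, and write $p_k=p(Z_k)$.

Write $H\approx H'$ if $H-H'=E_1+E_2$ with $|E_1|_\infty\le C\eps$ and $|E_2|_2\to0$ in probability. The moments of $Z_{k+1}-Z_k$ converge to those of $t_kG$, whose limiting singular-value law is supported in $[0,2t_k]$. Clipping at $2t_k$ thus changes $Z_{k+1}-Z_k$ by $o(1)$ in $|\cdot|_2$, and so $Z_{k+1}\approx Z_k$.

For the same reason, $\bar Z=\clip_3(Z_k)$ satisfies $|Z_k-\bar Z|_2\to0$. The spectral-norm bounds of Lemma~\ref{lem:apriori} then give $|p_k-p(\bar Z)|_2\to0$. Hence $p_k\approx f(\bar Z)$ and $\Delta p_k\approx\bar Z$. By \eqref{eq:Delta},
\begin{equation}
Pp_k\approx\alpha f(\bar Z)+\sqrt{\alpha(1-\alpha)}\,\bar Z,\qquad(I-P)p_k\approx(1-\alpha)f(\bar Z)-\sqrt{\alpha(1-\alpha)}\,\bar Z.\label{eq:fixed}
\end{equation}

\emph{Part (a).} Lemma~\ref{lem:tune} gives $\sqrt{\alpha(1-\alpha)}=\alpha(1-\chi)/h$. The first relation in \eqref{eq:fixed} becomes $Pp_k\approx(\alpha/h)\Pi(\bar Z)$. Take
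\[
Y=\frac h{\alpha u}Pp_k,\qquad Y_0=\frac{\Pi(\bar Z)}u\in\mathcal C_\vartheta.
\]
The matrix $Y$ is a polynomial of the program, so Lemma~\ref{lem:apriori} gives the seminorm bound. Rescaling $\eps$ proves (a).

\emph{Part (b).} Now $\sqrt{\alpha(1-\alpha)}=(1-\alpha)\chi/h$. By the second relation in \eqref{eq:fixed},
\[
H\coloneqq-\frac h{1-\alpha}(I-P)p_k\approx H_0\coloneqq\Psi(\bar Z),\qquad|H_0|_\infty\le3+u.
\]
The residual $H_0$ is normal to $u\mathcal C_1$ at $\Pi(\bar Z)$. Therefore
\[
(S,H_0)+|H_0^\perp|_1=\max_{Y_0\in\mathcal C_1}(Y_0,H_0)=\frac1u\bigl(\Pi(\bar Z),\Psi(\bar Z)\bigr).
\]
Substitute $\Psi(\bar Z)=\chi\bar Z-hf(\bar Z)$ and $\Pi(\bar Z)=(1-\chi)\bar Z+hf(\bar Z)$. Up to $O(\eps)+o(1)$, the matrices $\bar Z$ and $f(\bar Z)$ are orthonormal for $(\cdot,\cdot)$. The right side is thus $(\chi-\ee)/u+O(\eps)+o(1)$. This proves (b) with $c_0=(\ee-\chi)/(2u)$ and $C_0=3+u$.
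\end{IEEEproof}

\subsection{Transversality}

We expose the singular subspaces in two rounds. The first round reveals slightly larger subspaces, and it confines all possible counterexamples to a set of small entropy. The second round excludes that set by a union bound.

\begin{IEEEproof}[Proof of Proposition~\ref{prop:trans}]
Choose $\rho'\in(\rho,1)$ with $\tau'=1-(1-\rho')(1-\beta\rho')<\alpha$, and put $r'=\lfloor\rho'd\rfloor$. Write $U=U'O_1$ and $V=V'O_2$. Here $U',V'$ have $r'$ orthonormal columns, $O_1,O_2\in\R^{r'\times\rr}$ have orthonormal columns, and all four are independent and uniformly distributed. Let
\[
QH=H-(I-U'U'^T)H(I-V'V'^T).
\]
This is an orthogonal projector with $\tr Q\to\tau'$.

\emph{Step 1: few exceptional directions.} Realize $U',V'$ as polar factors of Gaussian inputs, as in the preceding proof. With high probability, $Q-\tau'I$ is then within any prescribed spectral-norm distance of a depth-zero local operator $M$ with $\E\tr M=0$. By Lemmas~\ref{lem:chain} and~\ref{lem:mean} and by \eqref{eq:omega}, every alternating product of $\Delta$ and $Q-\tau'I$ has normalized trace tending to zero in probability. In other words, $P$ and $Q$ are asymptotically free.

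For two free projections of traces $\alpha>\tau'$, the compression of the first to the range of the second has spectral distribution supported in $[x_-,1]$, where
\[
x_-=\bigl(\sqrt{\alpha(1-\tau')}-\sqrt{\tau'(1-\alpha)}\bigr)^2>0;
\]
see~\cite[Ex.~3.6.7]{VDN}. Let $\mathcal N\subset\range Q$ be spanned by the eigenvectors of $QPQ$ in $\range Q$ with eigenvalues below $x_-/2$. Then $\dim\mathcal N=o(d^2)$ in probability. Decomposing $H$ along $\ker Q$, $\mathcal N$, and the rest of $\range Q$ gives
\begin{equation}
|H|_2\le C\bigl(|(I-Q)H|_2+|P_{\mathcal N}H|_2+|PH|_2\bigr)\qquad\text{for all }H,\label{eq:three}
\end{equation}
where $P_{\mathcal N}$ is the orthogonal projector onto $\mathcal N$.

\emph{Step 2: few candidates.} Put $\eta=\zeta^2$, with $\zeta$ to be chosen. Let $\mathcal B$ be the set of $H$ with
\[
|H|_1\le1,\qquad|(I-Q)H|_1\le\zeta^2,\qquad|PH|_2\le\zeta^2,\qquad|\tail_\eps H|_\infty>\eps.
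\]
This set depends only on $U',V'$. It contains every counterexample to the proposition, because $(I-Q)H$ is a compression of $H^\perp$.

For $H\in\mathcal B$, both $\head_\zeta H$ and $\head_\zeta(I-Q)H$ lie in $\mathcal S_\zeta$. The corresponding tails satisfy $|\tail_\zeta H|_2\le1/\zeta$ and $|\tail_\zeta(I-Q)H|_2\le\zeta$. Label $H$ by balls from Lemma~\ref{lem:net} that contain the two heads. Add to the label a nearest point to $P_{\mathcal N}\tail_\zeta H$ in a $\zeta$-net of the ball of radius $1/\zeta$ in $\mathcal N$. The number of labels is at most
\begin{equation}
\exp\bigl(Cd^2\zeta\log(2/\zeta)+o(d^2)\bigr).\label{eq:labels}
\end{equation}
By \eqref{eq:three}, two elements with the same label are within $C\zeta$ of each other in $|\cdot|_2$. Choose one representative in $\mathcal B$ for each label that occurs.

\emph{Step 3: the second round.} Condition on $U',V'$, and put $\gamma=(1-\rho/\rho')/4$. Suppose that a fixed $H$ has $k$ singular values of size at least $s$. Then $HH^T\succeq s^2\Lambda$ for an orthogonal projector $\Lambda$ of rank $k$. The quantity $\Tr\Lambda(I-UU^T)$ has mean at least $(1-\rr/r')k\ge3\gamma k$, and it is $2\sqrt k$-Lipschitz in $O_1$ for the Frobenius norm.

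A $1$-Lipschitz function on $SO(n)$ falls $x$ below its mean with probability at most $e^{-cnx^2}$~\cite[Thm.~5.17]{Meckes}. So this trace is at least $2\gamma k$, except with probability $e^{-cdk}$. The matrix $(I-UU^T)\Lambda(I-UU^T)$ has rank at most $k$ and eigenvalues in $[0,1]$, so at least $\gamma k$ of its eigenvalues are then at least $\gamma$. It follows that $(I-UU^T)H$ has at least $\gamma k$ singular values of size at least $\sqrt\gamma\,s$.

Each representative has at least $\eps d$ singular values above $\eps$. Apply the preceding bound on the left, and then on the right using $O_2$. The representative satisfies $|H^\perp|_1\ge\gamma^3\eps^2$, except with probability $2e^{-c\eps d^2}$.

Choose $\zeta$ so small that $\zeta^2\le\eps$, that $\gamma^3\eps^2-C\zeta>\zeta^2$, and that the count \eqref{eq:labels} is at most $e^{c\eps d^2/2}$ with high probability. A union bound then shows that, with high probability, every $H\in\mathcal B$ has $|H^\perp|_1>\eta$. So there is no counterexample.
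\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}

For typical ground truths of proportional rank, an operator with orthogonal rows of equal norm and a vanishing rank-two RIP constant has the same recovery threshold as a Gaussian operator. The mechanism is a small correlation with elementary operators. This property survives the alternating products that arise in an iterative algorithm, and it characterizes the operators on which all such algorithms behave universally. RIP at an order proportional to the rank is used only to pass from vanishing error to exact recovery, and there its constant may be any number below one.

Three questions remain open. We do not know whether $\delta_2\to0$ alone gives exact recovery. Our estimates use $\|\Delta\|=O(1)$, so they do not cover $\rr=o(d)$ with $m\asymp\rr d$. Finally, the necessity statement assumes that the rank restriction is inactive, and the threshold for global minima at smaller search ranks may be lower.

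\end{document}
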